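# Noise Over Flow: A Rank Threshold for the Stability of Invariance in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is designed to make features invariant under data augmentation, and its dynamics are usually studied through a deterministic gradient flow. We ask whether an invariant network stays invariant when the augmentations are resampled at every step. For the scalar NT-Xent loss with ideal augmentations, the mean Hessian vanishes at fully separated invariant features. Minibatch noise therefore decides the answer, however small the learning rate. We show that the outcome is governed by the rank $r$ of the within-class part of the neural kernel. With $N$ classes, exponential stability requires $r\le 2N$, and $r\ge 3N+1$ forces exponential instability. Both bounds are sharp. When the classes have proportional gradient covariances, the threshold is $r=3$ for every spectrum. We transfer these results to nonlinear networks with evolving kernels. For a diagonal network, we prove that the instability drives the kernel to an exact class-block form, which gradient flow never reaches.

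## 1 Introduction

A central aim of self-supervised learning is to find features that do not change when the input is augmented. Methods such as SimCLR [2] pursue this by attracting two views of one sample and repelling views of different samples. The minimizers of such losses are known, in several settings, to align positive pairs or to collapse each class to a point [3, 4, 5].

Calder and Lee [1] study how training approaches these representations. For scalar features, they show that the classes separate once the neural kernel is sufficiently aligned with the class contrast. They also observe experimentally that the kernel develops a block structure, and leave its origin open.

Two features of their analysis motivate this paper. First, they replace randomly resampled augmentations by a deterministic flow. Second, the operator $H$ in their linearized dynamics annihilates every within-class direction, because attraction and repulsion cancel exactly. The directions that measure invariance thus feel no linear restoring force, and the discarded noise has nothing to compete with. This raises the question:

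> *Once a network has separated the classes and become invariant, does stochastic training let it stay invariant?*

Our argument has two steps. We first show that the within-class spread is, to leading order, a martingale whose covariance has a universal form. We then decide whether this martingale is attracted to the origin. As for a random walk, this depends on the number of directions in which it can move.

> **Contribution:** We prove sharp rank thresholds on the neural kernel for the stability of invariant features (Theorem 1). Under nondegeneracy conditions, a smooth network with class gap $G$ loses invariance in $O(G^2)$ steps in the unstable case, and keeps it for $e^{cG^2}$ steps in the stable case. Full-batch descent always keeps it that long (Theorem 2). In a diagonal network, the instability produces perfect spectral alignment (Theorem 3).

The closest work concerns the stability of stochastic gradient descent (SGD) at interpolating minima [6]. Chemnitz and Engel [7] show that the sign of a Lyapunov exponent determines which minima SGD can reach in regression. There, every nondegenerate minimum is stable once the learning rate is small. Ziyin et al. [8] and Chen et al. [9] show that multiplicative noise can make saddles attractive, and the rank-one case of Theorem 1(iii) is an instance of their mechanism. We find global minima that repel SGD at all small learning rates, and we determine the sign of the exponent from the rank.

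For rotation-invariant noise the exponent is classical [10, 11]. To treat arbitrary kernels, we use the trace condition for transience of Peres, Popov and Sousi [12] and a balancing theorem of Eldan, Nazarov and Peres [13].

**Outline:** Section 2 introduces the model and Section 3 linearizes it. Section 4 proves the rank thresholds and their nonlinear consequences. Section 5 treats the diagonal network. Technical proofs are deferred to the appendix.

## 2 Contrastive learning with resampled augmentations

Let $X$ be a finite set of views, partitioned into $N\ge2$ classes $C_k$ of sizes $n_k\ge2$. To form a batch, draw $B\ge2$ independent labels from a distribution charging every class. For each label, draw two independent uniform views from that class. Call the views $x_1,\dots,x_{2B}$, and let $i^*$ be the partner of $i$. This models an ideal augmentation, such as the full rotation of concentric rings in [1].

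For features $z\in\mathbb R^X$, the NT-Xent loss with the Gaussian similarity of [1] is

$$
\ell(z)=\frac1{2B}\sum_{i=1}^{2B}\Big[\frac{D_{ii^*}}2+\log\sum_{j\ne i}e^{-D_{ij}/2}\Big],\qquad D_{ij}=(z(x_i)-z(x_j))^2. \tag{1}
$$

We have set the temperature to one by rescaling $z$. As $B\to\infty$, the mean of $\ell-\log(2B-1)$ tends to the population loss of [1].

A network is a map $\theta\mapsto f(\theta)\in\mathbb R^X$, with kernel $K=Df\,Df^\top$. SGD with learning rate $h$ uses a fresh batch at each step:

$$
\theta_{t+1}=\theta_t-h\,Df(\theta_t)^\top\nabla\ell_t(f(\theta_t)). \tag{2}
$$

Let $Q_k$ be the orthogonal projection onto the space $E_k$ of mean-zero functions supported on $C_k$. Put $Q=\sum_kQ_k$ and $E=\bigoplus_kE_k$.

**Definition 1.** The *spread* of $z$ is $w=Qz$, with components $w_k=Q_kz$. The features are *invariant* if $w=0$. The *gap* $\Delta$ is the smallest distance between two class means. The *within-class kernel* is $A(\theta)=QK(\theta)Q$.

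The rank of $A$ is the dimension of the span of the differences $\nabla_\theta f(x)-\nabla_\theta f(x')$ over pairs in a common class. In particular, $A=0$ exactly when $K$ is constant on every block $C_k\times C_l$.

We also use the *separated loss* $\ell^\infty$, in which the inner sum of (1) runs only over views in the class of $x_i$. It depends only on $w$, and is the limit of $\ell$ as $\Delta\to\infty$.

## 3 Linearization near invariant features

The next proposition shows that invariance is optimal, but only to fourth order. Its proof is in the appendix.

**Proposition 1 (Linearization of the Batch Loss).** *There are constants $c_k,\gamma_k>0$, depending only on the sampling scheme, such that the following hold.*

*(a) $\mathbb E\ell(z)\ge\mathbb E\ell^\infty(w)\ge\mathbb E\ell^\infty(0)$. Writing $\langle\cdot\rangle_k$ for the average over $C_k$,*

$$
\mathbb E\ell^\infty(w)-\mathbb E\ell^\infty(0)=\sum_kc_k\big(\langle w^4\rangle_k+3\langle w^2\rangle_k^2\big)+O(|w|^6).
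$$

*(b) For $|w|\le1$, $\nabla\ell^\infty(w)=-\Xi w+O(|w|^3)$. Here $\Xi$ is a bounded symmetric random matrix preserving each $E_k$, with $\mathbb E\Xi=0$ and*

$$
\mathbb E\,(\Xi w)(\Xi w)^\top=\Gamma(w):=\sum_k\gamma_k\big(|w_k|^2Q_k+w_kw_k^\top\big). \tag{3}
$$

*(c) Let $g=\Delta e^{-\Delta^2/2}$. For $|w|\le1$ and large $\Delta$,*

$$
|\nabla\ell-\nabla\ell^\infty|\le Cg+e^{-\Delta^2/4}|w|.
$$

To leading order, the spread therefore obeys $w_{t+1}=(I+hA\Xi_t)w_t$. Its mean is constant, as the deterministic flow predicts, but its size need not be. The batch size enters (3) only through the numbers $\gamma_k$.

## 4 Stochastic optimization of neural networks

### 4.1 A diffusion from the neural kernel

Fix a nonzero positive semidefinite $A$ on $E$, of rank $r$. Let $W_t$ be the matrix Brownian motion with the same covariance as $\Xi$. The small-step limit of the linearized dynamics is the Itô equation

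$$
dw=A\,dW_t\,w,\qquad\text{with generator}\quad\mathcal L=\tfrac12\operatorname{tr}\big(A\Gamma(w)A\,D^2\big). \tag{4}
$$

Write its solution as $w_t=\Phi_tw_0$. The range of $A$ is invariant, and we define the top Lyapunov exponent

$$
\lambda(A)=\lim_{t\to\infty}t^{-1}\log\big\|\Phi_t|_{\operatorname{ran}A}\big\|.
$$

This subsection also applies when $N=1$.

The direction $u_t=w_t/|w_t|$ is a diffusion on the unit sphere. If $u_0$ has an ergodic stationary law $\nu$, then Khasminskii's formula [14] gives, almost surely,

$$
\lim_{t\to\infty}t^{-1}\log|w_t|=\lambda_\nu:=\int\mathcal L\log|\cdot|\,d\nu .
$$

The following standard construction is proved in the appendix.

**Proposition 2 (Lyapunov Functions).** *Let $F$ be $E$ or $\operatorname{ran}A$. If $\lambda_\nu>0$ for every ergodic stationary $\nu$ on the sphere of $F$, there is a smooth $\psi$ on $F\setminus\{0\}$ with $\psi(sw)=\psi(w)+\log s$ for $s>0$ and $\inf\mathcal L\psi>0$. If every $\lambda_\nu<0$, there is such a $\psi$ with $\sup\mathcal L\psi<0$.*

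**Definition 2.** The kernel $A$ is:

- *connected* if the graph joining $k$ and $l$ whenever $Q_kAQ_l\ne0$ is connected;
- *homogeneous* if $AQ_kA=s_kA^2$ for some numbers $s_k>0$;
- *$\kappa$-balanced* if, for some linear map $R$, the matrices $S_k=RAQ_kAR^\top$ are not all zero and satisfy $\operatorname{tr}S_k\ge\kappa\|S_k\|$ for every $k$.

Connectedness is the analogue of the irreducibility condition in [7]. Homogeneity holds when the covariances of $\nabla_\theta f(x)$ over the classes are positive multiples of one matrix.

We use the following result of Eldan, Nazarov and Peres [13, Theorem 1]. *If $\kappa\ge2$ is an integer, $r>\kappa$ and $N\le\lfloor(r-1)/(\kappa-1)\rfloor$, then for any positive definite $r\times r$ matrices $T_1,\dots,T_N$ there is a matrix $R$ with $\operatorname{tr}(RT_kR^\top)>\kappa\|RT_kR^\top\|$ for all $k$.*

**Proposition 3 (Rank Forces Expansion).** *Let $\kappa\in\{3,4\}$.*

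*(a) If $r\ge(\kappa-1)N+1$, then $A$ is $\kappa$-balanced.*

*(b) Let $A$ be connected and $\kappa$-balanced, and let $\nu$ be an ergodic stationary law on the sphere of $E$. Then $\lambda_\nu\ge0$ if $\kappa=3$, and $\lambda_\nu>0$ if $\kappa=4$.*

*Proof.* (a) For $N=1$, take $R$ to be the pseudoinverse of $A$. For $N\ge2$, apply the cited theorem on $\operatorname{ran}A$ to $T_k=AQ_kA+\varepsilon I$. Normalize $\|R\|=1$ and take a subsequential limit as $\varepsilon\to0$. The limit satisfies $\sum_kS_k=RA^2R^\top\ne0$.

(b) We first show that $\int|u_k|^2d\nu>0$ for every $k$. If this fails for some $k$, then $Q_kw_t\equiv0$ when $w_0\sim\nu$, so its quadratic variation vanishes. By (3), the rate of that variation is at least $\sum_l\gamma_l|w_l|^2\|Q_kAQ_l\|_F^2$. The integral therefore vanishes for every neighbor of $k$, and by connectedness for every class. This contradicts $|u|=1$.

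Now let $Y=Rw$. This is a continuous local martingale with covariance rate

$$
\Sigma=\sum_k\gamma_k\big(|w_k|^2S_k+\zeta_k\zeta_k^\top\big),\qquad\zeta_k=RAw_k .
$$

By the first step, $\int\operatorname{tr}\Sigma\,d\nu>0$. Hence $\nu$ is not carried by $\ker R$, and we may work on the event $Y_0\ne0$, which has positive probability.

Cauchy–Schwarz gives $\zeta_k\zeta_k^\top\preceq|w_k|^2S_k$. For a unit vector $e$, we also have $|\zeta_k|^2-2(e\cdot\zeta_k)^2\ge-(e\cdot\zeta_k)^2$. Thus

$$
\operatorname{tr}\Sigma-2e^\top\Sigma e\ \ge\ \sum_k\gamma_k|w_k|^2\big(\operatorname{tr}S_k-3\|S_k\|\big)\ \ge\ \tfrac12\big(1-\tfrac3\kappa\big)\operatorname{tr}\Sigma .
$$

Until $Y$ hits zero, Itô's formula yields

$$
\log|Y_t|\ge\log|Y_0|+M_t+\tfrac14\big(1-\tfrac3\kappa\big)Z_t,\qquad Z_t=\int_0^t\frac{\operatorname{tr}\Sigma}{|Y|^2}\,ds,
$$

where $M$ is a continuous local martingale with $\langle M\rangle\le Z$. Such a process cannot tend to $-\infty$ in finite or infinite time. So $Y$ neither hits zero nor tends to zero, which proves $\lambda_\nu\ge0$.

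Finally, $|Y|\le\|R\||w|$ and the ergodic theorem give $\liminf Z_t/t>0$. Then $M_t=o(Z_t)$, and for $\kappa=4$ we obtain $\lambda_\nu>0$. ∎

### 4.2 The rank mechanism for phase transition

We can now decide stability by counting dimensions.

**Theorem 1 (Sharp Rank Thresholds).** *For every batch size $B\ge2$ and all class probabilities, the following hold.*

*(i) If $r\ge2N+1$, then $\lambda(A)\ge0$. If $r\ge3N+1$, then $\lambda(A)>0$.*

*(ii) If all $n_k\ge4$, there are kernels of rank $2N$ with $\lambda<0$, and of rank $3N$ with $\lambda=0$.*

*(iii) Let $A$ be homogeneous. Then $\lambda(A)<0$ for $r\le2$, and $\lambda(A)>0$ for $r\ge4$. For $r=3$ we have $\lambda(A)\ge0$, with equality exactly when the three nonzero eigenvalues coincide.*

For example, an overparameterized network with invertible $K$ has $r=|X|-N$. Its invariant states are unstable as soon as the classes contain more than four views on average.

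*Proof.* (i) Equation (4) splits over the connected components of the graph in Definition 2. If $r\ge(\kappa-1)N+1$, some component satisfies the same inequality with its own rank and number of classes. Apply Proposition 3 to that component, with $\nu$ supported in the range of its kernel, and use $\lambda(A)\ge\lambda_\nu$.

(iii) Write $w=Av$ with $v\in\operatorname{ran}A$. Homogeneity gives $|w_k|^2=s_k|w|^2$ and $Aw_k=s_kAw$. So $v$ is a martingale in an $r$-dimensional space with covariance rate

$$
\Sigma=\gamma\big(|w|^2I+ww^\top\big),\qquad\gamma=\sum_k\gamma_ks_k^2 .
$$

With $\hat v=v/|v|$, it follows that

$$
\mathcal L\log|v|=\frac{\gamma}{2|v|^2}\Big((r-1)|w|^2-2(w\cdot\hat v)^2\Big). \tag{5}
$$

This is bounded below by a positive constant when $r\ge4$. If all nonzero eigenvalues equal $\mu$, it is constant, and

$$
\lambda(A)=\gamma\mu^2(r-3)/2. \tag{6}
$$

In particular, this settles $r=1$.

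For $r=3$, (5) is nonnegative and vanishes only at eigenvectors of $A$. The process $\hat v$ is elliptic on the sphere, so its stationary law has full support. Hence $\lambda(A)>0$ unless the eigenvalues coincide.

For $r=2$, rescale time so that $\gamma=1$ and $A=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon\le1$. Put $m=(1+\varepsilon)/2$ and $\psi=\frac12\log(mv_1^2+v_2^2)$. Direct computation gives

$$
2(mv_1^2+v_2^2)^2\mathcal L\psi=-m\varepsilon v_1^4+\big[2m-1+\varepsilon^2m(2-m)-4m\varepsilon\big]v_1^2v_2^2-\varepsilon^2(2-m)v_2^4 .
$$

Since $m(2-m)\le1$, the bracket is at most $-\varepsilon-\varepsilon^2$. Thus $\sup\mathcal L\psi<0$, and every solution decays exponentially.

(ii) Let $A$ be a sum of orthogonal projections of rank two, or of rank three, one in each $E_k$. Apply (6) to each block. ∎

### 4.3 Finite-time loss of invariance

We now return to the nonlinear iteration (2), with the full loss (1) and an evolving kernel.

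**Assumption 1 (Invariant Network).** At $\theta_*$ the spread is zero, the gap is $G$, and the within-class kernel is $A\neq0$. On the ball of radius $1/\Lambda$ about $\theta_*$, the map $f$ is $C^2$ with $\|Df\|,\|D^2f\|\le\Lambda$.

Constants below depend only on $A$, $\Lambda$ and the sampling scheme. A subscript $h$ indicates additional dependence on $h$.

**Theorem 2 (Loss and Persistence of Invariance).** *Suppose Assumption 1 holds and $\theta_0=\theta_*$. There are $a,c,C,h_0>0$ such that the following hold for every $h<h_0$ and $G\ge G_h$.*

*(a) Let $A$ be connected with $r\ge3N+1$, or homogeneous with $r\ge4$. With probability at least $1-C\sqrt h$,*

$$
|w_t|>a\sqrt h\quad\text{for some }t\le C_hG^2 .
$$

*(b) Let $\lambda(A)<0$, and let $A(\theta)$ have constant rank on the ball. With probability at least $1-e^{-cG^2}$,*

$$
|w_t|\le e^{-cG^2}\quad\text{for all }t\le e^{cG^2}.
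$$

*(c) For gradient descent on $\mathbb E\ell$, the bound in (b) holds for every $A$.*

At $\theta_*$, every batch gradient is exponentially small in $G^2$. Part (a) says that SGD amplifies this to a spread whose size does not depend on $G$.

*Proof.* **One step.** Choose small $\rho\le1/(2\Lambda)$ and $a\le1$, and let

$$
\mathcal U=\{\theta:|\theta-\theta_*|\le\rho,\ |w|\le a\sqrt h\}.
$$

In $\mathcal U$ we have $\Delta\ge G-1$, so $g\le e^{-G^2/4}$ and $e^{-\Delta^2/4}\le h^2$ for large $G$. A prime denotes the next iterate. Taylor's formula and Proposition 1 give

$$
w'-w=hA(\theta)\Xi w+O\big(h^2(a^2+\sqrt h)|w|+hg\big). \tag{7}
$$

If $|w|\ge g/h^2$, the last error term is absorbed in the first, and $|w'-w|\le Ch|w|$. A function $\psi$ on $E\setminus\{0\}$ as in Proposition 2 satisfies $|D^j\psi(w)|\le C|w|^{-j}$ for $1\le j\le3$. Since $\mathbb E\Xi=0$ and $A(\theta)=A+O(\rho)$, we then have

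$$
\mathbb E\psi(w')-\psi(w)=h^2\big(\mathcal L\psi(w)+O(\rho+a^2+\sqrt h)\big). \tag{8}
$$

**Part (a).** A homogeneous kernel is connected, because $\|Q_kAQ_l\|_F^2=s_ks_l\operatorname{tr}A^2$. If $r\ge4$, its pseudoinverse shows that it is $4$-balanced. Under either hypothesis, Propositions 2 and 3 therefore give $\psi$ on $E\setminus\{0\}$ with $\inf\mathcal L\psi>0$. Fix $\rho,a,h_0$ so that (8) is at least $ch^2$.

Put $L=h^{-2}\max_{|u|=1}e^{\psi(u)}$ and $\psi(0)=-\infty$, and define

$$
V=\max\{\psi(w),\log(Lg)\}.
$$

Call a state *high* if $\psi(w)\ge\log(Lg)$, and *low* otherwise. A *stage* consists of one step from a high state, or $J=J_h$ steps from a low state. We claim that each stage starting in $\mathcal U$ increases $V$ by at least $c_h>0$ in expectation.

For high states this follows from (8). At a low state, $|w|\le CLg$. For fixed $J$ and any sequence of batches, induction shows that $|w|$ and the displacement of $\theta$ stay below $C_{h,J}\,g$ during the stage. As $G\to\infty$, the kernel thus changes by $o(1)$, and $g$ changes by a factor $1+o(1)$. In particular, $V$ decreases by at most $o(1)$.

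We next exhibit batches that increase $V$. Let classes $k,l$ attain the gap, and fix $y\in C_l$. Connectedness gives $AQ_k\ne0$. For small $\rho$, there are therefore $x,x'\in C_k$ with $|A(\theta)(e_x-e_{x'})|\ge2c$, where $e_x$ is a coordinate vector. One of them, say $x$, satisfies $|QK(\theta)(e_x-e_y)|\ge c$.

Consider the batch with one pair $(x,x)$ and $B-1$ pairs $(y,y)$. With $s=z(x)-z(y)$, its loss is

$$
\tfrac1B\log\big(1+(2B-2)e^{-s^2/2}\big)+\tfrac{B-1}B\log\big(2B-3+2e^{-s^2/2}\big).
$$

Throughout the stage its gradient is $\pm(c_B+o(1))\,g\,(e_x-e_y)$, with a fixed sign and $c_B>0$. Drawing this batch $J$ times moves $w$ by at least $cJhg$. For $J$ a large multiple of $L/h$, this raises $V$ by at least one. That event has probability bounded below independently of $G$, which proves the claim.

Let $T$ be the first time at which a stage ends outside $\mathcal U$. Initially $V\ge-G^2/2$, and $V\le C$ up to time $T$. Optional stopping gives

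$$
\mathbb ET\le C_hG^2. \tag{9}
$$

It remains to show that the exit is caused by the spread. By Jensen's inequality and (8), a high step increases $e^{2\psi(w)}$ by at least $ch^2|w|^2$ in expectation. A low stage decreases it by at most $C_hg^2$, and contributes at most $C_hg^2$ to $\sum_t|w_t|^2$. Since $e^{2\psi(w_T)}\le Ch$, (9) gives, for large $G$,

$$
h^2\,\mathbb E\sum_{t<T}|w_t|^2\le Ch .
$$

By Proposition 1,

$$
\theta_T-\theta_*=h\sum_{t<T}Df(\theta_t)^\top\Xi_tw_t+O\Big(h\sum_{t<T}|w_t|^3+Te^{-G^2/5}\Big).
$$

The martingale has $L^2$ norm at most $C\sqrt h$. The error has mean at most $C\sqrt h$, because $|w_t|\le\sqrt h$ for $t<T$. Hence $\mathbb P(|\theta_T-\theta_*|>\rho)\le C\sqrt h$. Markov's inequality applied to (9) completes part (a).

**Part (b).** Let $\Pi$ project onto $\operatorname{ran}A$, and put $y=\Pi w$. Constant rank implies that, in $\mathcal U$,

$$
|w-y|\le C\rho|y|, \tag{10}
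$$

as shown in Appendix A.3. Proposition 2 gives $\psi$ on $\operatorname{ran}A\setminus\{0\}$ with $\sup\mathcal L\psi<0$. By (7) and (10), formula (8) holds with $y$ in place of $w$ whenever $|y|\ge g/h^2$. The increment of $\psi(y)$ then has mean at most $-ch^2$ and size at most $Ch$. For a small fixed $\beta\in(0,1)$, the function $U=e^{\beta\psi(y)}\asymp|w|^\beta$ therefore satisfies

$$
\mathbb EU'\le(1-c'h^2)U. \tag{11}
$$

If $|y|<g/h^2$, then $U'\le C_hg^\beta$. In both cases $\mathbb EU'\le U+C_he^{-\beta G^2/4}$.

Take $c=\beta/20$, and stop at the exit from $\mathcal U$ or after $e^{cG^2}$ steps. By the maximal inequality, the probability that $|w_t|$ exceeds $e^{-2cG^2}$ by then is at most

$$
C_he^{(c+2c\beta-\beta/4)G^2}\le e^{-cG^2}.
$$

Otherwise $\theta$ moves by at most $Ce^{-cG^2}$ in total, so no exit occurs.

**Part (c).** While $\theta\in\mathcal U$ and $|w|\le e^{-G^2/10}$, Proposition 1 gives $|\nabla\mathbb E\ell|\le Ce^{-G^2/4}$. In $e^{G^2/10}$ steps, $\theta$ and $w$ therefore move by at most $Ce^{-3G^2/20}$. So both conditions persist throughout. ∎

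At infinite gap, this difference in time scales becomes a restriction on the possible limits of training.

**Corollary 1 (Selection of the Kernel).** *Run SGD on $\ell^\infty$ with $h<h_0$.*

*Under the hypotheses of Theorem 2(a), from any initial point, $\theta_t$ almost surely does not converge to an invariant point at distance less than $\rho$ from $\theta_*$, unless $w_t=0$ at a finite time.*

*Under the hypotheses of Theorem 2(b), fix a neighborhood of $\theta_*$. With probability tending to one as $\theta_0\to\theta_*$, the iterates converge exponentially to an invariant point in that neighborhood.*

*Proof.* The one-step estimates now hold with $g=0$. In the first case, $\psi(w_t)$ is bounded above in $\mathcal U$ and gains $ch^2$ per step in expectation. So every visit to $\mathcal U$ with $w\ne0$ ends almost surely.

In the second case, (11) makes $(1-c'h^2)^{-t}U_t$ a supermartingale until the exit from $\mathcal U$. With probability at least $1-\varepsilon$, it stays below $U_0/\varepsilon$. Then $w_t$ decays exponentially and the path of $\theta$ has length at most $C_{h,\varepsilon}|w_0|$. This excludes an exit when $\theta_0$ is close to $\theta_*$. ∎

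**Remark (The scale $\sqrt h$).** Let $f$ be linear, $w\in\operatorname{ran}A$, and let $A^+$ be the pseudoinverse. By Proposition 1, one SGD step on $\ell^\infty$ changes $w^\top A^+w$ by at most $-ch|w|^4+Ch^2|w|^2$ in expectation, for small $w$. The drift thus turns inward at the scale $\sqrt h$ reached in Theorem 2(a).

## 5 The emergence of spectral alignment

Corollary 1 suggests that a network which can change its kernel may do so in order to become invariant. We prove this in an example.

Let $X=\{\pm1\}^{r+1}$. The class is the coordinate $x_0$, and the augmentation resamples the other $r$ coordinates. Consider the diagonal network

$$
f(\theta)(x)=\sum_{j=0}^r(p_j^2-q_j^2)x_j,\qquad K(x,x')=4\sum_{j=0}^r(p_j^2+q_j^2)x_jx_j',
$$

with $p_j,q_j>0$, trained on $\ell^\infty$. The parameters $p_0,q_0$ do not move. The within-class kernel $A$ is the sum over $j\ge1$, and is homogeneous of rank $r$.

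Gradient flow conserves each product $p_jq_j$, so $A$ stays bounded away from zero. For $r\le2$, Corollary 1 shows that SGD started near an invariant point also leaves $A$ almost unchanged, with high probability. With four or more nuisance coordinates the outcome is different.

**Theorem 3 (Noise-Induced Block Structure).** *Let $r\ge4$ and $S=\sum_{j\ge1}(p_j+q_j)$. There are $h_0,s_0>0$ such that, for every $h<h_0$ and every initialization with $w_0\ne0$, with probability at least $1-S_0/s_0$,*

$$
w_t\to0\qquad\text{and}\qquad K(\theta_t)(x,x')\to4(p_0^2+q_0^2)\,x_0x_0' .
$$

The limit is an exact $2\times2$ block matrix whose range is the class contrast. It is known that gradient noise shrinks the parameters of diagonal networks [15, 16]. Here the rank threshold prevents that shrinkage from stopping, with no added noise.

*Proof.* From now on indices run over $1\le j\le r$. Let $b_j=p_j^2-q_j^2$ and $\xi=\nabla_b\ell^\infty$. The updates are

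$$
p_j'=p_j(1-2h\xi_j),\qquad q_j'=q_j(1+2h\xi_j).
$$

By Proposition 1, for some $\gamma>0$ and small $b$,

$$
|\xi|\le C|b|,\qquad\mathbb E\xi=O(|b|^3),\qquad\mathbb E\xi\xi^\top=\gamma(|b|^2I+bb^\top)+O(|b|^4). \tag{12}
$$

Since $|b|\le S^2$, these apply while $S\le s_0$, and the parameters stay positive.

**The spread tends to zero.** The function $\mathbb E\ell^\infty$ is analytic and even in each $b_j$. By Proposition 1(a), its leading nonconstant term is a positive multiple of $3|b|^4-\sum_jb_j^4$. Its derivative with respect to $b_j^2$ is therefore nonnegative near zero. Hence $b_j\mathbb E\xi_j\ge0$, and

$$
\mathbb ES'-S=-2h\sum_j(p_j-q_j)\mathbb E\xi_j\le0 .
$$

Stopped when it exceeds $s_0$, the process $S_t$ is a bounded nonnegative supermartingale. The event $\Omega_0$ that it never stops has probability at least $1-S_0/s_0$.

The conditional second moments of the increments of a bounded supermartingale are almost surely summable. By (12), ours are at least $ch^2|b|^2|p-q|^2\ge c'h^2|b|^4$. Thus $b_t\to0$ almost surely on $\Omega_0$.

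**It does so slowly.** We claim that $\sum_t|b_t|^2=\infty$ almost surely on $\Omega_0$. Put $y_j=\log(p_j/q_j)$, and note that

$$
p_j'q_j'=p_jq_j(1-4h^2\xi_j^2),\qquad b_j=2p_jq_j\sinh y_j. \tag{13}
$$

If the sum were finite, all products $p_jq_j$ would have positive limits, and so $y_t\to0$.

We have $y'-y=-4h\xi+O(h^3|b|^3)$. For $s_0\le1$, we also have $|b|\le\min\{1,|y|\}$. In particular, $y_t$ never vanishes when $h$ is small. Since $r\ge4$, every unit vector $e$ satisfies

$$
\operatorname{tr}(|b|^2I+bb^\top)-\tfrac94e^\top(|b|^2I+bb^\top)e\ge\tfrac12|b|^2 .
$$

Taylor's formula and (12) now give

$$
\mathbb E|y'|^{-1/4}-|y|^{-1/4}\le h^2|b|^2|y|^{-9/4}\big(-c+O(h+|y|^2/h)\big).
$$

This is nonpositive when $|y|\le h$. Started at any fixed time, and stopped when $|y|>h$ or $S>s_0$, the process $|y_t|^{-1/4}$ is thus a nonnegative supermartingale. It cannot tend to infinity. So $y_t\to0$ has probability zero on $\Omega_0$, proving the claim.

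**The kernel aligns.** By (12) and Lévy's conditional Borel–Cantelli lemma, $\sum_t\xi_{j,t}^2=\infty$ for every $j$, almost surely on $\Omega_0$. Then (13) gives $p_jq_j\to0$. Finally,

$$
(p_j^2+q_j^2)^2=b_j^2+4p_j^2q_j^2\to0 .\qquad∎
$$

## 6 Conclusion and Future Work

The cancellation of attraction and repulsion within a class makes resampling noise a leading-order effect. Invariant features can be exponentially stable in the small-step limit only if the within-class kernel has rank at most $2N$. In the diagonal network, the resulting instability removes the within-class kernel altogether. This supplies one mechanism for the block structure observed in [1], though we have not shown that it is the one at work in those experiments.

Our results concern scalar features, ideal augmentations and classes that are already separated. The bound $h_0$ in Theorem 2 depends on the kernel, and Corollary 1 and Theorem 3 use the infinite-gap loss. It remains open whether noise aligns the kernel in general architectures. For features on a sphere the gap is bounded, and we expect the rank condition to be accompanied by a critical learning rate that is exponentially small in the inverse temperature.

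## A Appendix

### A.1 Proof of Proposition 1

Condition on the labels. Let class $k$ have $B_k$ pairs, so that each of its views is compared with $m_k=2B_k-1$ others in $\ell^\infty$.

(a) Given $x_i$, these $m_k$ views are independent and identically distributed. In expectation, we may therefore replace $D_{ii^*}$ by their average $\bar D_i$. The contribution of $i$ becomes

$$
\log m_k+\log\Big(\frac1{m_k}\sum_je^{-(D_{ij}-\bar D_i)/2}\Big).
$$

The second term is nonnegative by Jensen's inequality. Up to $O(|w|^6)$, it equals one eighth of the empirical variance of the $D_{ij}$. That variance has mean $(1-1/m_k)(\langle w^4\rangle_k+3\langle w^2\rangle_k^2)$. Since $B_k\ge2$ with positive probability, $c_k>0$. The inequality $\ell\ge\ell^\infty$ is immediate.

(b) The function $\ell^\infty$ is smooth and even. In its quadratic term the squares $w(x_i)^2$ cancel, leaving

$$
-\frac12\sum_{i\ne j}\omega_{ij}w(x_i)w(x_j),\qquad\omega_{ij}=\frac1B\Big(\mathbf 1_{j=i^*}-\frac1{m_k}\Big),
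$$

where the sum is over views in a common class $k$. Hence $\Xi=\sum_{i\ne j}\omega_{ij}\phi_i\phi_j^\top$ with $\phi_i=Qe_{x_i}$.

The vectors $\phi_i$ are independent and centered, with covariance $Q_k/n_k$. So $\mathbb E\Xi=0$. In $\mathbb E(\Xi w)(\Xi w)^\top$, the index pair $(i,j)$ contributes only when matched with $(i,j)$ or $(j,i)$. These give $\omega_{ij}^2|w_k|^2Q_k/n_k^2$ and $\omega_{ij}^2w_kw_k^\top/n_k^2$ respectively. Summing proves (3), with

$$
\gamma_k=\frac{1}{B^2n_k^2}\,\mathbb E\,\frac{4B_k(B_k-1)}{2B_k-1}>0 .
$$

(c) The difference $\ell-\ell^\infty$ is the average of $\log(1+O_i/I_i)$. Here $O_i$ and $I_i\ge e^{-2}$ are the cross-class and same-class parts of the inner sum in (1). Cross-class distances are at least $\Delta-2|w|$, so the gradient of the difference is at most $C\Delta e^{-(\Delta-2|w|)^2/2}$.

If $\Delta|w|\le1$, this is at most $Cg$. Otherwise it is at most $C\Delta^2e^{-(\Delta-2)^2/2}|w|$, which is below $e^{-\Delta^2/4}|w|$ for large $\Delta$. ∎

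### A.2 Proof of Proposition 2

We treat the positive case; the negative case is symmetric. By ergodic decomposition, $\mathcal L\log|\cdot|$ has positive integral against every stationary law.

Suppose that for every $T$ some unit vector $u_T$ satisfied $\mathbb E\log|\Phi_Tu_T|\le0$. As $T\to\infty$, a limit point of the mean occupation measures on $[0,T]$ would be stationary with nonpositive integral. So for some $T$, the continuous function $\mathbb E\log|\Phi_Tu|$ is positive on the unit sphere. Define

$$
\psi(w)=\frac1T\int_0^T\mathbb E\log|\Phi_tw|\,dt .
$$

This is smooth away from zero, because $\Phi_t$ and $\Phi_t^{-1}$ have moments of all orders. It has the required scaling, and the backward equation gives

$$
\mathcal L\psi(w)=\frac1T\,\mathbb E\log\frac{|\Phi_Tw|}{|w|}\ge c>0 .\qquad∎
$$

### A.3 Proof of (10)

The Jacobian $Dw(\theta)$ has constant rank $r$ and differs from $Dw(\theta_*)$ by $O(|\theta-\theta_*|)$. Within distance $C\rho$ of $\theta_*$, every $v$ in its range therefore satisfies $|v-\Pi v|\le C\rho|\Pi v|$.

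Let $\zeta$ be the projection of $\theta-\theta_*$ onto $\ker Dw(\theta_*)$. By the inverse function theorem, $(y,\zeta)$ are coordinates near $\theta_*$, with bounds depending only on $A$ and $\Lambda$. In these coordinates, the inequality above gives $\partial_\zeta(w-y)=0$ and $\|\partial_y(w-y)\|\le C\rho$. Since $w-y$ vanishes at the origin, (10) follows. ∎
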